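\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\zo}{\{0,1\}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\prob}{\mathrm{Prob}}
\DeclareMathOperator{\codim}{codim}

\title{Linear Kolmogorov Extractors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much advice a single-source Kolmogorov extractor needs in order to increase the randomness rate, when it is linear over $\F$ for each value of the advice. For rational $\mu,\sigma\in(0,1)$, a constant number $L$ of computable linear maps from $n$ bits to $\lfloor\mu n\rfloor$ bits can raise the rate $\sigma$ by some positive constant if and only if $L\mu(1-\mu)>1$. Thus the least useful number of advice values is five, whereas without linearity it is two. We also show that a linear extractor that outputs $\lfloor\sigma n\rfloor$ bits from sources of rate $\sigma$, using a constant number $L$ of advice values, has worst-case randomness deficiency $\Omega(n\log L/L)$. Unrestricted extractors achieve $O(n/L)$.
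\end{abstract}

{\bf Keywords:} Kolmogorov extractors, advice, linear maps, somewhere condensers.

\section{Introduction}

A Kolmogorov extractor turns a string $x$ into a string of higher randomness rate, where the rate of $x$ is $C(x)/|x|$. One computable function cannot do this for all sources, but a short list of functions $f_1,\dots,f_L$ can. The index of a successful function is the \emph{advice} about the source, and $h$ bits of advice correspond to $L=2^h$.

Fortnow et al.~\cite{FHPVW} raise any positive rate $\sigma$ to $1-\epsilon$ with constant advice. Zimand~\cite{Zim} shows that constant advice does not reach rate $1$, and that any unbounded computable amount does. His extractor takes an $n$-bit string of complexity at least $m$ to an $m$-bit string whose \emph{deficiency} (length minus complexity) is about $n/\sqrt L$. Bienvenu, Csima and Harrison-Trainor~\cite{BCH} prove that the supremum of the rates reachable from $\sigma$ with $L$ functions is $L\sigma/(1+(L-1)\sigma)$. In particular, one bit of advice already helps.

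The optimal extractors in these papers are tables of exponential size, obtained by the probabilistic method. Zimand's version with polynomial-size circuits is restricted to polylogarithmic output length. The most direct way to get small circuits from the probabilistic method is to choose random \emph{linear} maps, as in hashing. We ask how far the results above survive this change.

Our main result is the exact amount of advice at which linear maps begin to work. Below it, they achieve nothing.

\begin{fact}\label{f:neg}
(See Theorem~\ref{t:neg}.) Let $\sigma\in(0,1)$ be rational. Consider $L$ computable linear maps from $n$ bits to $m<n$ bits, with $Lm(n-m)\le n^2$. Some $x$ with $C(x)\ge\sigma n$ has all its images of complexity at most $\sigma m+O(\log n)$.
\end{fact}

The hypothesis always holds for $L\le4$. So two bits of advice are useless to a linear extractor, however short its output is. Above the same threshold, almost any choice of maps works.

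\begin{fact}\label{f:pos}
(See Theorem~\ref{t:pos}.) Let $\mu\in(0,1)$ be rational and let $L$ be a constant with $L\mu(1-\mu)>1$. There are $L$ computable linear maps from $n$ bits to $\lfloor\mu n\rfloor$ bits that, for large $n$, raise every rational rate $\sigma\in(0,1)$ by a positive constant depending on $L,\mu,\sigma$.
\end{fact}

For example, five maps of output length $\lfloor n/2\rfloor$ suffice. For unrestricted functions, the weaker condition $L\mu>1$ is enough (Section~\ref{s:basic}). The extractor in Fact~\ref{f:pos} has effectively constructible circuits of size $O(n^2)$. Its matrices are found by exhaustive search, and we do not determine the size of the gain.

We then turn to Zimand's task of extracting all the randomness. Here unrestricted tables achieve deficiency $O(n/L)$, and linear ones cannot.

\begin{fact}\label{f:all}
(Informal statement; see Theorems~\ref{t:all} and~\ref{t:random}.) Let $m=\lfloor\sigma n\rfloor$ with $\sigma\in(0,1)$ rational, and let $L$ be a large constant. Every computable linear extractor with output length $m$ leaves deficiency $\Omega(n\log L/L)$ on some source of complexity at least $m$. For almost every choice of the $L$ maps, there is an $m$-dimensional subspace on which they all lose $\Omega(n/\sqrt L)$ dimensions.
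\end{fact}

Thus random linear tables cannot improve Zimand's deficiency $n/\sqrt L$ by more than a constant factor. We leave open whether the bound $\Omega(n/\sqrt L)$ holds for all linear tables, and we do not give a linear construction matching either bound in Fact~\ref{f:all}.

The closest earlier work to Fact~\ref{f:pos} is by Li and Zhong~\cite{LZ}. They build a linear somewhere condenser from a dimension expander and show, using the polynomial Freiman--Ruzsa theorem~\cite{GGMT}, that it works for general sources. Their number of outputs is a constant determined by the degree of the expander. We take from them the idea of using that theorem. What is new is the optimal number of outputs for every compression ratio, attained by unstructured maps. Earlier condensers with few outputs, such as Zuckerman's~\cite{Zuc}, are nonlinear.

For sources that are subspaces, the difference between four and five maps reflects the difference between tame and wild quivers. Its connection with dimension expansion appears in work of Eckert~\cite{Eck} and Reineke~\cite{Rei}. The first bound in Fact~\ref{f:all} extends a greedy argument of Fancsali and Sziklai~\cite{FS}. The second is an analogue, for random binary matrices, of a bound for rank extractors over algebraically closed fields (see~\cite{FS,GRSZ}).

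\medskip
{\bf Discussion of the proofs.}
For Fact~\ref{f:neg}, the source is a subspace. Two dualities transform the problem of finding it into smaller problems of the same kind. They are the reflections of Bernstein, Gelfand and Ponomarev~\cite{BGP}, and they preserve the quantity $n^2-Lm(n-m)$. When this quantity is positive, they lead to a trivial case.

For Fact~\ref{f:pos}, a union bound handles all subspace sources. It cannot handle all sets of strings, because the maps contain only $O(n^2)$ random bits. We therefore study a set $B$ on which no map increases the rate. Comparing $B$ with a random subspace shows that no linear map whatsoever can decrease its rate. It follows that the kernels of the maps that preserve its rate are closed under sums and intersections. Among these maps we find three of the form $a$, $b$, $a+b$. The Freiman--Ruzsa theorem then gives a subspace along which $B$ is unusually dense. Dividing by this subspace decreases the rate of a large part of $B$, which is a contradiction.

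\section{Preliminaries}

\subsection{Notation and basic facts on tables}\label{s:basic}

We write $C$ for plain Kolmogorov complexity, $H$ for Shannon entropy and $\log$ for the binary logarithm. A set of at least $2^k$ strings contains a string of complexity at least $k$. If a finite set $B$ can be enumerated given $n$, its elements have complexity at most $\log|B|+O(\log n)$.

A \emph{table} is a function $E:\zo^n\times[L]\to\zo^m$, with columns $f_i=E(\cdot,i)$. It is \emph{linear} if every $f_i$ is linear over $\F$. An \emph{ensemble} is a sequence of tables, one for each $n$, computable from $n$.

\begin{definition}
An ensemble \emph{raises the rate $\sigma$} if there is $\eta>0$ such that, for all large $n$, every $x\in\zo^n$ with $C(x)\ge\sigma n$ has some $i$ with $C(f_i(x))\ge(\sigma+\eta)m$.
\end{definition}

For comparison, we recall what unrestricted tables can do; this is the counting argument of~\cite{Zim,BCH}. Suppose that $dL\ge n-k+3$ and $k\ge m-d+\log m$, and put $K=2^k$. A random table has $K$ rows containing at most $2^{m-d}$ distinct values with probability less than
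\[
2^{K(n-k+2)}\cdot2^K\cdot2^{-dLK}\le1.
\]
The first table without such rows takes every string of complexity at least $k+O(\log n)$ to some string of complexity at least $m-d$. For $m=\lfloor\mu n\rfloor$ and $L\mu>1$, this raises any given rate $\sigma\in(0,1)$. For sources of complexity at least $m$, it gives deficiency $(n-m)/L+O(\log n)$.

\subsection{Subspaces and random matrices}

For a set $B\subseteq\F^n$ and a subspace $W$, let $B/W$ be the set of cosets of $W$ that meet $B$. The nonempty intersections of $B$ with these cosets are its \emph{$W$-fibers}.

The number of $k$-dimensional subspaces of $\F^n$ lies between $2^{k(n-k)}$ and $4\cdot2^{k(n-k)}$. Summing over the possible kernels shows that a uniformly random $u\times v$ binary matrix satisfies, for $0\le r\le\min(u,v)$,
\begin{equation}\label{e:rank}
\tfrac14\cdot2^{-(u-r)(v-r)}\le\prob[\mathrm{rank}\le r]\le4\cdot2^{-(u-r)(v-r)}.
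\end{equation}

\subsection{Sets with three small projections}

We use two results from additive combinatorics. For $A,A'\subseteq\F^w$, let $\mathcal E(A,A')$ be the number of solutions of $a_1+a_1'=a_2+a_2'$ with $a_1,a_2\in A$ and $a_1',a_2'\in A'$.

\begin{theorem}[Balog--Szemer\'edi--Gowers; see~\cite{TV}]\label{t:bsg}
There is an absolute constant $c$ with the following property. If $T\ge2$ and $\mathcal E(A,A)\ge|A|^3/T$, then some $A_0\subseteq A$ satisfies $|A_0|\ge T^{-c}|A|$ and $|A_0+A_0|\le T^c|A_0|$.
\end{theorem}

\begin{theorem}[Gowers, Green, Manners and Tao~\cite{GGMT}]\label{t:pfr}
If $A\subseteq\F^w$ is nonempty and $|A+A|\le T|A|$, then $A$ is covered by at most $2T^{12}$ cosets of a subspace of size at most $|A|$.
\end{theorem}

\begin{lemma}\label{l:three}
Let $G\subseteq\F^w\times\F^w$ have at least $N^2/T$ elements, where $T\ge1$. Suppose that each of $a$, $b$ and $a+b$ takes at most $N$ values for $(a,b)\in G$. Then there is a subspace $V$ with $|V|\le N$ such that at least $N^2/(2T)^{O(1)}$ elements of $G$ have their first coordinate in one coset of $V$.
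\end{lemma}

\begin{proof}
Let $A$ be the set of first coordinates that occur at least $N/(2T)$ times, and let $A'$ be the set of all second coordinates. At least $N^2/(2T)$ pairs of $G$ lie in $A\times A'$, so $|A|\ge N/(2T)$. These pairs have at most $N$ different sums. Two applications of the Cauchy--Schwarz inequality give
\[
\mathcal E(A,A')\ge\frac{N^3}{(2T)^2},\qquad
\mathcal E(A,A)\ge\frac{\mathcal E(A,A')^2}{\mathcal E(A',A')}\ge\frac{N^3}{(2T)^4}.
\]
By Theorems~\ref{t:bsg} and~\ref{t:pfr}, a coset of some subspace of size at most $N$ contains $N/(2T)^{O(1)}$ elements of $A$. Each of them occurs in at least $N/(2T)$ pairs.
\end{proof}

\section{Linear extractors below the advice threshold}

Fix $L$, and put $\Phi(n,m)=n^2-Lm(n-m)$.

\begin{lemma}\label{l:reflect}
Let $\sigma\in(0,1)$ be rational with denominator $q$. Let $n,m\ge0$ be multiples of $q$ with $\Phi(n,m)>0$. For all linear maps $f_1,\dots,f_L:\F^n\to\F^m$, there is a subspace $V$ with $\dim V=\sigma n$ and $\dim f_i(V)\le\sigma m$ for every $i$.
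\end{lemma}

\begin{proof}
It suffices to obtain $\dim V\ge\sigma n$. We use induction on $n+m$, treating $\sigma$ and $1-\sigma$ together.

If $n\le m$, any subspace of dimension $\sigma n$ works. If $Lm\le n$, fix a subspace $A\subseteq\F^m$ of dimension $\sigma m$ and take $V=\bigcap_i f_i^{-1}(A)$. Its codimension is at most $L(1-\sigma)m\le(1-\sigma)n$. So assume that $m<n<Lm$.

\emph{Case 1: $2m>n$.} Let $U_i$ be an $m$-dimensional subspace of $\F^n$ containing the rows of the matrix of $f_i$. We have $\Phi(n,n-m)=\Phi(n,m)$ and $n-m<m$. Apply the induction hypothesis, with $1-\sigma$, to the quotient maps $\F^n\to\F^n/U_i$. It gives a subspace $W$ of dimension $(1-\sigma)n$ with
\[
\dim(W\cap U_i)\ge(1-\sigma)n-(1-\sigma)(n-m)=(1-\sigma)m.
\]
Then $V=W^\perp$ has dimension $\sigma n$, and $\dim f_i(V)\le m-\dim(W\cap U_i)\le\sigma m$.

\emph{Case 2: $2m\le n$.} Since $\Phi(n,m)>0$, we have $Lm<2n$. Hence $n'=Lm-n$ satisfies $0<n'<n$, and a direct calculation gives $\Phi(n',m)=\Phi(n,m)$.

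Let $f=(f_1,\dots,f_L):\F^n\to(\F^m)^L$. Choose an $n'$-dimensional subspace $Z$ orthogonal to the image of $f$. Apply the induction hypothesis, with $1-\sigma$, to the projections of $Z$ onto the $L$ blocks. It gives $W\subseteq Z$ of dimension $(1-\sigma)n'$ that lies in a product $S=S_1\times\dots\times S_L$ of subspaces of dimension $(1-\sigma)m$.

Let $V$ be defined by the equations $\langle s,f(x)\rangle=0$ for $s\in S$. The equations with $s\in W$ hold identically, so
\[
\codim V\le(1-\sigma)(Lm-n')=(1-\sigma)n.
\]
Also $f_i(V)\subseteq S_i^\perp$, which has dimension $\sigma m$.
\end{proof}

We can now give the formal version of Fact~\ref{f:neg}.

\begin{theorem}\label{t:neg}
Parameters: $\sigma\in(0,1)$ is rational, and $m=m(n)$ and $L=L(n)$ satisfy $0<m<n$ and $Lm(n-m)\le n^2$ for all large $n$.

For every linear ensemble with these parameters and all large $n$, there is $x\in\zo^n$ with $C(x)\ge\sigma n$ such that $C(f_i(x))\le\sigma m+O(\log n)$ for all $i\in[L]$.
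\end{theorem}

\begin{proof}
Let $q$ be the denominator of $\sigma$, and put $n'=q\lfloor n/q\rfloor$. If $2m\le n$, let $m'$ be the largest multiple of $q$ strictly below $mn'/n$. Otherwise let $m'$ be the smallest multiple strictly above it. Then $0\le m'\le n'$ and $|m-m'|\le2q$. The ratio $m'/n'$ is strictly farther from $1/2$ than $m/n$, so $\Phi(n',m')>0$.

Restrict the maps to an $n'$-dimensional subspace, truncate or pad their outputs to $m'$ bits, and apply Lemma~\ref{l:reflect}. After adding at most $q$ vectors, we have a subspace $V$ with $\dim V\ge\sigma n$ and $\dim f_i(V)\le\sigma m+3q$ for the original maps.

The first such $V$ is computable from $n$, and it contains a string $x$ with $C(x)\ge\sigma n$. Since $L\le2n$, every element of $\bigcup_i f_i(V)$ has complexity at most $\sigma m+O(\log n)$.
\end{proof}

For rational $\mu\in(0,1)$, the equality $L\mu(1-\mu)=1$ requires $L^2-4L$ to be a square, and so $L=4$. The theorem therefore applies to $m=\lfloor\mu n\rfloor$ whenever $L\mu(1-\mu)\le1$.

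\section{Linear extractors above the advice threshold}

Throughout this section, $\mu\in(0,1)$ is rational, $m=\lfloor\mu n\rfloor$, and $L$ is a constant such that
\[
\gamma=L\mu(1-\mu)-1>0.
\]
We write $K_i=\ker f_i$. The following decidable condition takes the place of Zimand's balanced tables.

\begin{definition}
A linear table is \emph{generic} if every subspace $V$, with $k=\dim V$ and $r_i=\dim f_i(V)$, satisfies
\begin{equation}\label{e:generic}
\sum_{i=1}^L(k-r_i)(m-r_i)\le k(n-k)+n.
\end{equation}
\end{definition}

\begin{lemma}\label{l:exist}
A uniformly random linear table is generic with probability $1-2^{-n+O(\log n)}$.
\end{lemma}

This is a union bound, which we give in the Appendix. The next lemma lists the two consequences of genericity that we need.

\begin{lemma}\label{l:generic}
A generic table has the following properties.
\begin{enumerate}
\item[(a)] If $\dim V=\kappa n$, then $\sum_i\dim f_i(V)\ge\big(L\mu\kappa+\gamma\kappa(1-\kappa)\big)n-O(1)$.
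\item[(b)] Up to $O(\sqrt n)$, the intersection of any $j\ge1$ of the kernels has dimension $\max(0,n-jm)$, and their sum has dimension $\min(n,j(n-m))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $r_i/n=\kappa\mu+t_i$ and $\lambda=\kappa(1-\mu)+\mu(1-\kappa)$. Then
\[
(\kappa-r_i/n)(\mu-r_i/n)=\kappa(1-\kappa)\mu(1-\mu)-\lambda t_i+t_i^2.
\]
Dividing~\eqref{e:generic} by $n^2$ gives $\lambda\sum_it_i\ge\gamma\kappa(1-\kappa)-O(1/n)$. The claim follows because $\min(\mu,1-\mu)\le\lambda\le1$.

(b) All terms on the left of~\eqref{e:generic} are nonnegative. If $V$ is the intersection of $j$ kernels, then $j$ of the terms equal $km$. Hence $k(k-(n-jm))\le n$, and $k\le\max(0,n-jm)+\sqrt n$. The lower bound $k\ge\max(0,n-jm)$ always holds. In particular, $\dim K_i\le n-m+\sqrt n$.

If $V$ is the sum of $j$ kernels, then $j$ of the terms are at least $(n-m)(n-k)$. Hence $(n-k)(j(n-m)-k)\le n$, and $k\ge\min(n,j(n-m))-\sqrt n$. The upper bound follows from the bound on $\dim K_i$.
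\end{proof}

To pass from subspaces to arbitrary sources, we use a form of the discrete Brascamp--Lieb inequality (compare~\cite{Chr}). Its proof is the Harder--Narasimhan construction. For a random vector $X$ in $\F^n$, write $h(W)=H(X\bmod W)$. The pair $(X\bmod W,\ X\bmod W')$ determines $X\bmod(W\cap W')$, and each of its members determines $X\bmod(W+W')$. Submodularity of entropy therefore gives
\begin{equation}\label{e:sub}
h(W\cap W')+h(W+W')\le h(W)+h(W').
\end{equation}

\begin{lemma}\label{l:flag}
For every random vector $X$ in $\F^n$, there is a random subspace $\mathbf V$ such that $H(X)=\Ex\dim\mathbf V$, and $H(f(X))\ge\Ex\dim f(\mathbf V)$ for every linear map $f$.
\end{lemma}

\begin{proof}
Put $g(W)=H(X)-h(W)$. If $W\subseteq W'$, then $0\le g(W')-g(W)\le\dim W'-\dim W$. Starting with $V_0=0$, choose $V_j\supsetneq V_{j-1}$ to maximize
\[
t_j=\frac{g(V_j)-g(V_{j-1})}{\dim V_j-\dim V_{j-1}},
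\]
until $V_r=\F^n$. By maximality, $1\ge t_1\ge\dots\ge t_r\ge0$. Set $t_0=1$ and $t_{r+1}=0$, and let $\mathbf V=V_j$ with probability $t_j-t_{j+1}$, for $0\le j\le r$.

Given $W$, put $W_j=W\cap V_j$. By~\eqref{e:sub} and the choice of $V_j$,
\[
g(W_j)-g(W_{j-1})\le g(W_j+V_{j-1})-g(V_{j-1})\le t_j(\dim W_j-\dim W_{j-1}).
\]
Summing over $j$ gives $g(W)\le\Ex\dim(W\cap\mathbf V)$, with equality for $W=\F^n$. The equality is the first claim. Taking $W=\ker f$ gives the second.
\end{proof}

The main lemma says that a generic table increases the rate of every set.

\begin{lemma}\label{l:main}
For every $\sigma\in(0,1)$ there is $\eta>0$ such that the following holds for all large $n$. For every generic table and every $B\subseteq\F^n$ with $|B|\ge2^{(\sigma-\eta)n}$, some $i$ satisfies $|f_i(B)|\ge2^{(\sigma+\eta)m}$.
\end{lemma}

\begin{proof}
Suppose not. Along an infinite sequence of lengths $n$, there are then generic tables and sets $B$ with
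\[
|B|\ge2^{\sigma n-o(n)}\qquad\text{and}\qquad|f_i(B)|\le2^{\sigma m+o(n)}\quad\text{for all }i.
\]
Fix these tables, and call any such sequence of sets \emph{bad}. All objects below depend on $n$, and all estimates on fibers are uniform over the fibers. A subset of a bad set with relative size $2^{-o(n)}$ is bad. We will pass to such subsets a number of times that is bounded in terms of $L$.

\medskip
\emph{Step 1: no linear map decreases the rate of a bad set.}
Let $X$ be uniform on a bad set $B$. Take $\mathbf V$ from Lemma~\ref{l:flag}, and put $\kappa=\dim\mathbf V/n$. Then $\Ex\kappa\ge\sigma-o(1)$, while Lemma~\ref{l:generic}(a) gives
\[
L\mu\sigma+o(1)\ge\frac1n\sum_iH(f_i(X))\ge L\mu\,\Ex\kappa+\gamma\,\Ex[\kappa(1-\kappa)]-o(1).
\]
Hence $\Ex\kappa=\sigma+o(1)$ and $\Ex[\kappa(1-\kappa)]=o(1)$. In particular, $|B|=2^{\sigma n+o(n)}$.

For any subspace $W$, the image of $\mathbf V$ modulo $W$ has dimension at least
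\[
\max\{0,\ \codim W-(1-\kappa)n\}\ge\kappa\codim W-\kappa(1-\kappa)n.
\]
By Lemma~\ref{l:flag}, every bad set therefore satisfies, uniformly in $W$,
\begin{equation}\label{e:stable}
\log|B/W|\ge h(W)\ge\sigma\codim W-o(n).
\end{equation}

\medskip
\emph{Step 2: making the fibers regular.}
Call a subspace \emph{derived} if it is obtained from the kernels by a bounded number of operations of three kinds: sum, intersection, and passing to a subspace or superspace whose dimension differs by $o(n)$. Fix a bounded list of derived subspaces. We claim that every bad set has a bad subset $B$ such that, for each listed $W$,
\begin{equation}\label{e:regular}
|B/W|=2^{\sigma\codim W+o(n)},\qquad
\text{all $W$-fibers of $B$ have size }2^{\sigma\dim W+o(n)}.
\end{equation}

Say that $W$ is \emph{tight} for a set $B$ if $\log|B/W|\le\sigma\codim W+o(n)$. The kernels are tight for a bad set, by Lemma~\ref{l:generic}(b). Tightness is preserved by passing to subsets of $B$ and by operations of the third kind.

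Suppose that $W$ and $W'$ are tight, and let $U$ be their sum or their intersection. Inequalities~\eqref{e:sub} and~\eqref{e:stable} imply that $h(U)\le\sigma\codim U+o(n)$. By Markov's inequality, the cosets of $U$ of probability at least $2^{-h(U)-1}$ contain at least a $1/(n+1)$ fraction of $B$. There are at most $2^{h(U)+1}$ such cosets, so restricting $B$ to them makes $U$ tight. Repeating this, we make all the listed subspaces $W_1,\dots,W_r$ tight.

We now regularize as in~\cite{ANSTV}. There is a subset $B_1$ of relative size at least $(n+1)^{-r}$ on which each number $b_j=\lfloor\log|B\cap(x+W_j)|\rfloor$ is independent of $x$. It has at most $|B|2^{-b_j}$ fibers for $W_j$. Repeatedly delete any $W_j$-fiber with fewer than $2^{b_j}/(2r(n+1)^r)$ remaining points. At most half of $B_1$ is deleted. For each $j$, the surviving $W_j$-fibers have equal sizes up to a factor $n^{O(1)}$. Together with tightness and Step~1, this proves~\eqref{e:regular}.

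\medskip
\emph{Step 3: finding three dependent subspaces.}
If $\mu\le1/2$, put $R_i=K_i^\perp$. Otherwise put $R_i=K_i$. Let $\nu=\min(\mu,1-\mu)$ and $s=\lfloor1/\nu\rfloor\ge2$. By Lemma~\ref{l:generic}(b), the sum of any $j$ of the $R_i$ has dimension $\min(1,j\nu)n+o(n)$. Also $L>1/\mu+1/(1-\mu)>s+1$.

Consider
\[
P_1=R_1,\qquad P_2=R_2,\qquad P_3=R_3+\dots+R_{s+1}.
\]
Any two of them involve at most $s$ of the $R_i$, so they intersect in dimension $o(n)$. Shrink $P_2$ and $P_3$ by $o(n)$ dimensions to make these intersections zero.

The triples $(p_1,p_2,p_3)\in P_1\times P_2\times P_3$ with sum zero form a space of dimension
\[
w=((s+1)\nu-1)n+o(n)=\Omega(n).
\]
For $\{i,j,k\}=\{1,2,3\}$, its projection to coordinate $i$ is injective and has image $D_i=P_i\cap(P_j+P_k)$. Hence there are isomorphisms $\varphi_i:\F^w\to D_i$ with $\varphi_1+\varphi_2=\varphi_3$. Moreover, $D_1\cap D_2=0$.

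\medskip
\emph{Step 4: the contradiction when $\mu\le1/2$.}
Let $a,b:\F^n\to\F^w$ be the transposes of $\varphi_1,\varphi_2$. The maps $a$, $b$, $a+b$ and $(a,b)$ are surjective. Their kernels are $D_1^\perp$, $D_2^\perp$, $D_3^\perp$ and $(D_1+D_2)^\perp$, which are derived. Take a bad set $B$ that satisfies~\eqref{e:regular} for these four subspaces.

The set $G=\{(a(x),b(x)):x\in B\}$ has size $2^{2\sigma w+o(n)}$, and its three projections have size $2^{\sigma w+o(n)}$. Lemma~\ref{l:three} gives a subspace $V$, of dimension at most $\sigma w+o(n)$, such that a $2^{-o(n)}$ fraction of $G$ has its first coordinate in one coset of $V$.

By~\eqref{e:regular}, the preimage in $B$ of this part of $G$ is bad. It lies in a single coset of $a^{-1}(V)$, whose codimension is at least $(1-\sigma)w-o(n)=\Omega(n)$. This contradicts~\eqref{e:stable}.

\medskip
\emph{Step 5: the contradiction when $\mu>1/2$.}
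Now the $D_i$ themselves are derived. We first find structure inside one coset of $D=D_1+D_2$, and then spread it along the kernels.

Put $Q_1=0$ and $Q_j=K_2+\dots+K_j$. Since $L-1\ge s+1$, we have $\dim Q_L=n-o(n)$. Take a bad set $B$ that satisfies~\eqref{e:regular} for $D$ and for all the subspaces $D_i$, $K_j$, $K_1+K_j$ and $Q_{j-1}\cap K_j$.

Fix $x\in B$, and let $G=\{(a,b):x+\varphi_1(a)+\varphi_2(b)\in B\}$. The level sets of $a$, $b$ and $a+b$ correspond to cosets of $D_2$, $D_1$ and $D_3$. Thus $|G|=2^{2\sigma w+o(n)}$, and the three projections have size $2^{\sigma w+o(n)}$. Apply Lemma~\ref{l:three}, and fix the most frequent second coordinate among the pairs it provides. Transporting by $\varphi_1$, we obtain a subspace $V\subseteq D_1\subseteq K_1$ and a $V$-fiber $Y_1$ of $B$ with
\[
\dim V=\sigma w+o(n),\qquad|Y_1|\ge|V|\,2^{-o(n)}.
\]

We need the following bound for $j\ge2$:
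\begin{equation}\label{e:cosets}
\text{a coset of $V+K_j$ contains at most $2^{\sigma(n-m)+o(n)}$ $V$-fibers of $B$.}
\end{equation}
Indeed, by~\eqref{e:regular}, the surrounding coset of $K_1+K_j$ contains at most that many $K_1$-fibers. A coset of $K_1$ meets a coset of $V+K_j$ in at most one coset of $V+(K_1\cap K_j)$. Finally, $\dim(K_1\cap K_j)=o(n)$ because $\mu>1/2$.

We construct nonempty sets $Y_j\subseteq B$, for $j\le L$, such that
\begin{enumerate}
\item[(i)] every $V$-fiber of $Y_j$ has at least $|V|\,2^{-o(n)}$ points;
\item[(ii)] every $Q_j$-fiber of $Y_j$ has at least $2^{\sigma\dim Q_j-o(n)}$ points.
\end{enumerate}
The set $Y_1$ has both properties. Given $Y=Y_{j-1}$, put $Y'=B\cap(Y+K_j)$. By~\eqref{e:regular},
\[
|Y'|=|Y/K_j|\cdot2^{\sigma(n-m)+o(n)}.
\]
By (i), and since $\dim(V\cap K_j)=o(n)$, each coset of $V+K_j$ that meets $Y$ contains at least $|V|\,2^{-o(n)}$ cosets of $K_j$ that meet $Y$. With~\eqref{e:cosets}, this gives
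\begin{equation}\label{e:avg1}
|Y'/V|\le|Y/(V+K_j)|\cdot2^{\sigma(n-m)+o(n)}\le|Y'|\,2^{o(n)}/|V|.
\end{equation}

Next, a coset of $Q_j$ that meets $Y'$ also meets $Y$, and so contains a $Q_{j-1}$-fiber of $Y$. By (ii) and~\eqref{e:regular}, this fiber meets at least
\[
2^{\sigma(\dim Q_{j-1}-\dim(Q_{j-1}\cap K_j))-o(n)}
\]
cosets of $K_j$. Each of these contains $2^{\sigma\dim K_j+o(n)}$ points of $Y'$. Hence
\begin{equation}\label{e:avg2}
|Y'/Q_j|\le|Y'|\,2^{-\sigma\dim Q_j+o(n)}.
\end{equation}

Repeatedly delete from $Y'$ any $V$-fiber with fewer than $|Y'|/(4|Y'/V|)$ remaining points, and any $Q_j$-fiber with fewer than $|Y'|/(4|Y'/Q_j|)$ remaining points. Both thresholds refer to the original $Y'$. At most half of the points are deleted. By~\eqref{e:avg1} and~\eqref{e:avg2}, the remaining set $Y_j$ satisfies (i) and (ii).

By (ii), $|Y_L|\ge2^{\sigma n-o(n)}$, so $Y_L$ is bad. Then~\eqref{e:stable} and (i) give
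\[
\sigma(n-\dim V)-o(n)\le\log|Y_L/V|\le\sigma n-\dim V+o(n).
\]
This forces $\dim V=o(n)$, whereas $\dim V=\sigma w+o(n)=\Omega(n)$.
\end{proof}

We can now prove Fact~\ref{f:pos}, which we state together with its converse.

\begin{theorem}\label{t:pos}
Parameters: $\mu,\sigma\in(0,1)$ are rational, $L$ is a positive integer, and $m=\lfloor\mu n\rfloor$.

There is a linear ensemble $E:\zo^n\times[L]\to\zo^m$ that raises the rate $\sigma$ if and only if $L\mu(1-\mu)>1$. In that case, one ensemble works for all rational $\sigma\in(0,1)$, and it has circuits of size $O(n^2)$ that are computable from $n$.
\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{t:neg} and the remark after it.

For sufficiency, take the first generic table of each length. By Lemma~\ref{l:exist}, one exists for all large $n$; use the zero table for the other lengths. The matrices are computable from $n$ and give circuits of size $O(n^2)$.

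Given $\sigma$, take a rational $\eta$ as in Lemma~\ref{l:main}. Let $B$ be the set of strings $x$ such that $C(f_i(x))<(\sigma+\eta/2)m$ for all $i$. For large $n$, every $f_i(B)$ has fewer than $2^{(\sigma+\eta)m}$ elements. Hence $|B|<2^{(\sigma-\eta)n}$. Since $B$ can be enumerated given $n$, all its elements have complexity less than $\sigma n$ when $n$ is large.
\end{proof}

\section{Lower bounds for extracting all the randomness}

We turn to Fact~\ref{f:all}. For $d=e=1$, the greedy construction and the harmonic sum in the next lemma are due to Fancsali and Sziklai~\cite{FS}. We need a larger loss of rank, and we allow the source dimension to differ from the output length.

\begin{lemma}\label{l:greedy}
Let $1\le d\le m$, $1\le e\le n-m$ and $k=m-d+e$. Suppose that
\[
L\le\max\Big\{\frac{n-m-e+1}{e}\,\ln\frac{m+e}{d+e-1},\ \
\frac{m-d+1}{d}\,\ln\frac{n-m+d}{d+e-1}\Big\}.
\]
For all linear maps $f_1,\dots,f_L:\F^n\to\F^m$, there is a $k$-dimensional subspace $V$ with $\dim f_i(V)\le m-d$ for every $i$.
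\end{lemma}

\begin{proof}
Assume first that $L$ is at most the first expression. Write $K_i=\ker f_i$. We need $\dim(V\cap K_i)\ge e$ for all $i$. We build $V$ by adding one vector at each step $j=0,\dots,k-1$.

Before step $j$ we have $\dim V=j$. If $\dim(V\cap K_i)<e$, then $V+K_i$ has codimension at most $g_j=m-j+e-1$. Put
\[
t_j=\Big\lfloor\frac{n-j-1}{g_j}\Big\rfloor
=1+\Big\lfloor\frac{n-m-e}{g_j}\Big\rfloor\ge\frac{n-m-e+1}{g_j}.
\]
The intersection of at most $t_j$ such spaces $V+K_i$ has dimension greater than $j$. It therefore contains a vector outside $V$. Adding this vector increases each of the corresponding dimensions $\dim(V\cap K_i)$ by one.

At step $j$, visit the next $\min(t_j,L)$ indices in cyclic order, and apply this operation to those that still have $\dim(V\cap K_i)<e$. It suffices to show that every index is visited $e$ times. The numbers $t_j$ are nondecreasing. If $t_{k-e}\ge L$, then each of the last $e$ steps visits every index. Otherwise the total number of visits is at least
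\[
\sum_{j=0}^{k-e}t_j\ge(n-m-e+1)\sum_{g=d+e-1}^{m+e-1}\frac1g\ge Le.
\]

For the second expression, take the spaces $U_i$ from Case~1 of Lemma~\ref{l:reflect}. Apply what we have just proved to the maps $\F^n\to\F^n/U_i$, with $(n-m,e,d)$ in place of $(m,d,e)$. We get a subspace $W$ of dimension $n-k$ with $\dim(W\cap U_i)\ge d$ for all $i$. Then $V=W^\perp$ works.
\end{proof}

\begin{theorem}\label{t:all}
Parameters: $m$, $L$ and $d$ are computable from $n$, $1\le d\le\min(m,n-m)$, and
\[
Ld\le\big(\max(m,n-m)-d\big)\ln\frac{\min(m,n-m)}{2d}.
\]

For every linear ensemble with these parameters, there is $x\in\zo^n$ with $C(x)\ge m$ such that $C(f_i(x))\le m-d+\log L+O(\log n)$ for all $i$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{l:greedy} with $e=d$, and take the first suitable $V$. It has dimension $m$, so it contains a string of complexity at least $m$. The set $\bigcup_if_i(V)$ is computable from $n$ and has at most $L2^{m-d}$ elements.
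\end{proof}

For $m=\lfloor\sigma n\rfloor$, constant $L$ and large $n$, the deficiency is thus at least
\[
(1-o(1))\max(\sigma,1-\sigma)\,\frac{n\ln L}{L},
\]
where $o(1)$ tends to zero as $L$ grows.

The lemma also applies to seeded extractors. Recall that a table is a \emph{strong $(k,\epsilon)$-extractor} if, for every $X$ of min-entropy at least $k$, the statistical distance of $f_i(X)$ from uniform is at most $\epsilon$ on average over $i$.

\begin{corollary}
If a linear table is a strong $(k,\epsilon)$-extractor with $\epsilon<1/2$ and $1\le m\le k<n$, then
\[
L>m\ln\frac{n-m+1}{k-m+1}.
\]
\end{corollary}

\begin{proof}
Otherwise apply Lemma~\ref{l:greedy} with $d=1$ and $e=k-m+1$. If $X$ is uniform on $V$, every $f_i(X)$ lies in a hyperplane, and so has distance at least $1/2$ from uniform.
\end{proof}

For $k=\lfloor\sigma n\rfloor$ and constant $\epsilon<1/2$, unrestricted extractors achieve $L=O(n)$ and $k-m=O(1)$ together (see~\cite{RT}). For linear strong extractors, $k-m=O(1)$ forces $L=\Omega(n\log n)$, and $L=O(n)$ forces $k-m=\Omega(n)$.

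For random linear tables, the loss is larger than in Theorem~\ref{t:all}.

\begin{theorem}\label{t:random}
Parameters: $m<n$, $d$ and $L$ are positive integers with
\[
L(d^2+2)\le m(n-m)-2n(2d+3\log n+13).
\]

With probability at least $1-3/n$, a uniformly random linear table has an $m$-dimensional subspace $V$ with $\dim f_i(V)\le m-d$ for all $i$.
\end{theorem}

The proof is a second moment calculation, given in the Appendix. For $m=\lfloor\sigma n\rfloor$, constant $L$ and large $n$, one can take $d=(1-o(1))\sqrt{\sigma(1-\sigma)}\,n/\sqrt L$, where again $o(1)$ tends to zero as $L$ grows.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{l:exist}]
Fix values $k,r_1,\dots,r_L$, with $r_i\le\min(k,m)$, that violate~\eqref{e:generic}. By~\eqref{e:rank}, a given $k$-dimensional subspace has these image dimensions with probability at most $4^L2^{-k(n-k)-n}$. There are at most $4\cdot2^{k(n-k)}$ such subspaces, and at most $(n+1)^{L+1}$ choices of the values. The failure probability is therefore at most $(4(n+1))^{L+1}2^{-n}$.
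\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:random}]
Say that a map $f$ \emph{fails} on an $m$-dimensional subspace $V$ if $\dim f(V)\le m-d$. By~\eqref{e:rank}, a random map fails on $V$ with probability $p\ge2^{-d^2-2}$. Let $Z$ be the number of subspaces on which all $L$ maps fail.

Consider $V,V'$ with $\dim(V\cap V')=m-s$, where $s\ge2d$. Let $\pi_t$ be the probability that the restriction of a random map to $V\cap V'$ has a kernel of dimension $t$. Then $\pi_0\ge1-2^{-s}$, and $\pi_t\le4\cdot2^{-t(s+t)}$ by~\eqref{e:rank}.

Given this restriction, the failures on $V$ and on $V'$ are independent. Each has the probability $p_t$ that a random $(s+t)\times s$ matrix has rank at most $s+t-d$. We have $p_t\le4\cdot2^{-d(d-t)}$, by~\eqref{e:rank} for $t\le d$ and trivially for $t>d$. Also $\pi_0p_0\le p$. So the map fails on both subspaces with probability
\[
\sum_t\pi_tp_t^2\le\frac{p^2}{\pi_0}+64\cdot2^{-2d^2}\sum_{t\ge1}2^{t(2d-s-t)}
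\le p^2\big(1+2^{11+2d-s}\big).
\]

Put $s_0=2d+11+\lceil3\log n\rceil$, and note that $L\le n^2$. If $s\ge s_0$, then all $L$ maps fail on both subspaces with probability at most $p^{2L}\exp(1/n)$.

If $s<s_0$, we bound this probability by $p^L$. For a given $V$ there are at most $2^{2ns_0}$ such subspaces $V'$, since each is specified by $s_0$ linear equations and $s_0$ further vectors. The total number of $m$-dimensional subspaces is at least $2^{m(n-m)}$. By Chebyshev's inequality and the hypothesis,
\[
\prob[Z=0]\le\frac{\Ex Z^2}{(\Ex Z)^2}-1
\le\exp(1/n)-1+2^{2ns_0+L(d^2+2)-m(n-m)}\le\frac3n.\qedhere
\]
\end{proof}

\end{document}
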